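# Robustness limits of adaptive gradient descent under relative update errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tolerance of adaptive feedback-feedforward gradient descent (AFFGD) to relative errors is studied, for worst-case errors that enter the update after the stepsize has been selected. For every error level $\delta\in(0,1]$ we construct a strongly convex quadratic of dimension $\mathcal O(\delta^{-2})$ on which the iterates diverge. The construction covers every tuning rule that uses past data and stays in a compact subset of $(0,1)$, as well as exact linesearch. A matching convergence result shows that, for these tunings and in unrestricted dimension, the margin of AFFGD on smooth strongly convex functions with condition number $\kappa$ is $\Theta(1/\sqrt{\log\kappa})$. The loss is caused by geometric stepsize growth. For a constant tuning parameter $\gamma$ and growth limits that tend to one from above, the margin over all condition numbers is exactly $\sqrt{1-\gamma^2}$.

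## I. INTRODUCTION

An optimization algorithm that selects its own stepsize is a feedback loop, and nominal convergence of a loop says little about its robustness. Control theory has classic examples of optimal and adaptive designs that small modeling errors can destabilize [1], [2]. We ask whether this happens to gradient descent (GD) with adaptive stepsizes, and at what error level.

One line of work adapts the stepsize to curvature measured along past iterates [3], [4]. Iannelli [5] introduced AFFGD, which measures curvature at a predicted point and limits the growth of the stepsize between iterations. That paper proves an $\mathcal O(1/k)$ rate and argues that the growth limit gives robustness to computational errors and inexact gradients. The evidence is a Lyapunov analysis of oversized steps and an experiment in which the selected step is multiplied by $1+\delta$.

Another line of work studies relative gradient errors of size $\delta$. Every $\delta<1$ is tolerated by suitable constant stepsizes, with tight one-step bounds [6], [7], and by exact linesearch along the perturbed direction [8]. Armijo-type rules with noise are analyzed in [9]. In these works the stepsize is either chosen from the global smoothness constant or tested on the perturbed step. To our knowledge, the margin of an adaptive rule against errors that its test does not see has not been determined.

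We show that this margin tends to zero for AFFGD as the condition number $\kappa$ grows, already on quadratics, and that its exact order is $1/\sqrt{\log\kappa}$. For comparison, the usual argument that makes every perturbed step a descent step requires $\delta=\mathcal O(1/\sqrt\kappa)$. We also find the best margin, uniform in $\kappa$, that growth limits of at least one can provide. The geometric spectrum in our example is borrowed from Gupta, Balakrishnan and Ramdas [10], who showed that unperturbed GD on quadratics has worst-case path length of order $\sqrt{\log\kappa}$. The new tasks are to turn a long path into closed-loop instability, and to bound the length of perturbed trajectories along which the objective is not monotone.

Section II describes the error model, and Section III states and discusses the results. All proofs are in the Appendix.

*Notation:* Norms are Euclidean. The $i$-th coordinate of $u$ is $u^{(i)}$, the $i$-th basis vector is $\mathbf e_i$, and $\mathbf 1$ is the all-ones vector. Vector inequalities are coordinatewise.

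## II. PRELIMINARIES

Let $f$ be convex and $L$-smooth, with a minimizer $x^\star$ and strong convexity constant $\mu\ge0$. Set $\kappa=L/\mu$, $g_k=\nabla f(x_k)$ and $F_k=f(x_k)-f(x^\star)$, with the convention $1/0=\infty$. We consider the recursion

$$y_k=x_k-\alpha_kg_k,\qquad x_{k+1}=y_k+\xi_k,\qquad \|\xi_k\|\le\delta s_k,\tag{1}$$

where $s_k=\alpha_k\|g_k\|$ is the length of the predicted step. Equivalently, the update uses a gradient with relative error at most $\delta$. The gain error in [5, Section IV] is the case $\xi_k=-\delta\alpha_kg_k$.

Given $\alpha_{-1}>0$, the stepsize is selected from the prediction $y_k$:

$$\alpha_k=\min\Big\{\frac{\gamma_k}{L_k},\ \rho_k\alpha_{k-1}\Big\},\qquad L_k=\frac{\|\nabla f(y_k)-g_k\|}{\|y_k-x_k\|}.\tag{2}$$

The growth limits $\rho_k\in(0,\infty]$ are either prescribed in advance or, for AFFGD, given by

$$\rho_k=\frac{1-\gamma_k^2}{\gamma_k^2(1-\gamma_{k-1}^2)}.\tag{3}$$

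Eq. (2) is implicit in $\alpha_k$ and has a positive solution by continuity. A *run* is any sequence satisfying (1)–(2), stopped if $g_k=0$. For quadratics the solution of (2) is unique, because $L_k$ does not depend on $\alpha_k$.

**Assumption 1.** There are constants with $0<\underline\gamma\le\gamma_k\le\bar\gamma<1$ for all $k\ge-1$. Each $\gamma_k$ is determined by the data of iterations up to $k-1$, before $x_k$ is observed.

This includes constant tunings, and the online tuning of [5, Section IV] when clipped to $[\underline\gamma,\bar\gamma]$. By telescoping, (3) satisfies

$$\rho_{k+1}\cdots\rho_{k+j}\ge b\rho^j\quad(k\ge-1,\ j\ge1)\qquad\text{for some } b\in(0,1],\ \rho>1,\tag{4}$$

with $b=1-\bar\gamma^2$ and $\rho=\bar\gamma^{-2}$. Condition (4) also holds for every constant growth limit above one, and for $\rho_k=\infty$.

The *margin* $\delta^\star(\kappa)$ of a stepsize law is the supremum of those $\delta$ for which every run converges to $x^\star$. This is required in every dimension, for every $f$ with condition number at most $\kappa$, and for all $x_0$ and $\alpha_{-1}$.

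## III. THE ROBUSTNESS MARGIN

### A. Divergence under arbitrarily small errors

**Theorem 1.** Consider the law (2) under Assumption 1 and (4). There is a constant $C$, depending only on $\underline\gamma,b,\rho$, with the following property. For every $\delta\in(0,1]$ and $\alpha_{-1}>0$ there exist a strongly convex quadratic of dimension at most $C/\delta^2$, with $\kappa\le e^{C/\delta^2}$ and $L\ge1/\alpha_{-1}$, and a run such that

$$\|x_k-x^\star\|\to\infty,\tag{5a}$$

$$F_k\ge e^{-C/\delta^2}L\|x_0-x^\star\|^2\quad\text{for all }k\ge0.\tag{5b}$$

The same holds, with an absolute constant $C$, if $\alpha_k$ is instead the minimizer of $\alpha\mapsto f(x_k-\alpha g_k)$.

The mechanism is as follows. When the fast modes vanish, the stepsize grows until it can move a slow mode. An error in that long step excites all the faster modes again. Removing them takes further steps, which generate further errors. With $n$ modes, the amplification $\omega_i$ due to the $i$ fastest ones is bounded below by the solution of

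$$\omega_i=\omega_{i-1}+\eta\,\omega_{i-1}^2,\qquad \omega_0=1,\tag{6}$$

where $\eta$ is of order $\delta/\sqrt n$. This recursion grows explosively after about $1/\eta$ stages, so of order $\delta^{-2}$ modes suffice. The steps are arranged in a recursive doubling pattern, familiar from the silver schedule [11].

It is essential that the test does not see the error. Suppose instead that $\|g_{k+1}-g_k\|\le\gamma\|g_k\|$ holds at the realized point, with $\gamma^2+\delta^2<1$. Then the angle between $g_{k+1}$ and $x_k-x_{k+1}$ is at most $\arcsin\gamma+\arcsin\delta<\pi/2$, and convexity gives descent. Theorem 1 therefore does not contradict the analysis in [5, Section III-C], which concerns curvature along realized steps.

### B. A matching guarantee

The next result shows that the exponent $\delta^{-2}$ in Theorem 1 cannot be improved for AFFGD, even with non-quadratic objectives.

**Theorem 2.** Consider a run of AFFGD under Assumption 1, with $\alpha_{-1}\ge\underline\gamma/L$. Define

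$$c=1-\bar\gamma,\qquad \delta_0=\frac{c^3}{1600},\qquad B=\frac{24}{c^4\underline\gamma}.$$

Let $0<\delta\le\delta_0$ and $\ell=(\delta_0/\delta)^2$. Then, for every $\mu\ge0$ and $k\ge1$,

$$\min_{0\le i<k}F_i\le BL\|x_0-x^\star\|^2\max\{1/k,\ e^{-\ell}\}.\tag{7a}$$

If in addition $\kappa\le c\underline\gamma e^{\ell}$, then

$$F_k\le BL\|x_0-x^\star\|^2\exp\Big(-\frac{k}{2B\kappa}\Big).\tag{7b}$$

The condition on $\alpha_{-1}$ does not affect the margin. While $\alpha_k<\underline\gamma/L$ the growth limit is active, so by (4) some $\alpha_k$ reaches $\underline\gamma/L$, and the theorem applies from the next iteration. We can therefore use (7b) with $\ell=\ln(e\kappa/(c\underline\gamma))$. Together with Theorem 1 for $\delta=\sqrt{C/\ln\kappa}$, this gives the main conclusion.

**Corollary 1.** Under Assumption 1, the margin of AFFGD satisfies, for all $\kappa\ge e^C$,

$$\frac{\delta_0}{\sqrt{\ln(e\kappa/(c\underline\gamma))}}\le\delta^\star(\kappa)\le\sqrt{\frac{C}{\ln\kappa}}.$$

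Eqs. (5b) and (7a) also describe what survives of the $\mathcal O(1/k)$ guarantee. Over smooth convex functions and runs with $\alpha_{-1}\ge\underline\gamma/L$, the worst-case value of $\inf_kF_k/(L\|x_0-x^\star\|^2)$ is $\exp(-\Theta(\delta^{-2}))$ as $\delta\to0$. A purely relative error thus creates a positive accuracy floor.

### C. The role of the growth limit

Theorem 1 applies to every fixed growth factor above one. This suggests growth limits that tend to one, an idea used for exact gradients in [12].

**Theorem 3.** Consider the law (2) with $\gamma_k=\gamma\in(0,1)$ and $\rho_k\in[1,\infty]$. Let $\delta\in(0,1)$.

(i) If $\gamma^2+\delta^2<1$ and $\rho_k\to1$, then every run on every smooth strongly convex function converges to $x^\star$.

(ii) If $\gamma^2+\delta^2>1$, there is a smooth strongly convex function with a nonconstant periodic run in which $\alpha_k=1$ for $k\ge-1$ and $x_{k+1}=x_k-(1+\delta)\alpha_kg_k$. The same run is valid for all such growth limits.

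Hence $\inf_\kappa\delta^\star(\kappa)\le\sqrt{1-\gamma^2}$ for all these laws, with equality when $\rho_k\to1$. For example, $\rho_k=1+(k+1)^{-1/2}$ attains this bound and still permits unbounded growth of the stepsize.

Item (ii) uses the same constant gain error as the experiment in [5]. For the value $\gamma=0.7$ used in that paper, AFFGD admits a cycle at $\delta=0.72$. The cycle follows one solution of the implicit equation (2), which we do not claim is unique.

## IV. CONCLUSIONS

For tunings satisfying Assumption 1, AFFGD tolerates worst-case relative update errors of order $1/\sqrt{\log\kappa}$ and no more. With a constant tuning, a margin independent of $\kappa$ is restored when the growth limits tend to one from above. The constants in Theorems 1 and 2 have not been optimized. The errors in Theorem 1 are adversarial and time-varying, and the corresponding margins for random errors or a fixed linear perturbation remain open.

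## APPENDIX

We begin with two auxiliary results.

**Lemma 1** [13, Theorem 4]. Let $0\le\mu<L<\infty$. Finitely many triples $(z_i,p_i,f_i)$ are the points, gradients and values of an $L$-smooth, $\mu$-strongly convex function if and only if, for all $i,j$,

$$f_i-f_j-\langle p_j,z_i-z_j\rangle\ge\frac{\frac1L\|p_i-p_j\|^2+\mu\|z_i-z_j\|^2-\frac{2\mu}L\langle p_i-p_j,z_i-z_j\rangle}{2(1-\mu/L)}.$$

In particular, if the left side is positive for all $i\ne j$, an interpolant exists for small $\mu>0$ and large $L$.

**Lemma 2.** Along any run with $\gamma_k\in(0,1)$, and for any point $w$,

$$\alpha_k\big(f(x_k)-f(y_k)\big)\ge(1-\gamma_k)s_k^2,\tag{8a}$$

$$2\alpha_k\big(f(w)-f(y_k)\big)\ge(1-\gamma_k^2)s_k^2-\|x_k-w\|^2.\tag{8b}$$

Eq. (8a) is in [5], and (8b) is standard for inexact proximal steps [14].

*Proof.* Put $d=\alpha_kg_k$ and $p=\alpha_k\nabla f(y_k)$. By (2), $\|p-d\|\le\gamma_ks_k$. Hence $\langle p,d\rangle\ge(1-\gamma_k)s_k^2$ and $2\langle p,d\rangle\ge\|p\|^2+(1-\gamma_k^2)s_k^2$. Convexity gives

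$$\alpha_k(f(w)-f(y_k))\ge\langle p,d\rangle+\langle p,w-x_k\rangle.$$

Take $w=x_k$ for (8a), and complete the square in $p$ for (8b). ∎

### A. Proof of Theorem 1

By rescaling $f$, we may assume $\alpha_{-1}=1$. Define

$$M=1+\frac{\rho}{b(\rho-1)},\quad h=\min\Big\{\frac{\underline\gamma}2,\frac1{14M}\Big\},\quad n=\Big\lceil\Big(\frac{40}{h\delta}\Big)^2\Big\rceil,\quad\eta=\frac{h\delta}{4\sqrt n}.$$

Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_i=h^{2i}$. We first destabilize the auxiliary system

$$u_{k+1}=u_k-\alpha_kp_k+\xi_k^u,\qquad p_k=Au_k,\qquad\alpha_k=\min\{\tau_k,\rho_k\alpha_{k-1}\},\tag{9}$$

in which we choose both the errors and the *targets* $\tau_k$, subject to

$$\tau_k\ge1,\qquad\tau_k\|Ap_k\|\le\underline\gamma\|p_k\|,\qquad\|\xi^u_k\|\le\tfrac\delta2\alpha_k\|p_k\|.\tag{10}$$

One additional coordinate will then force (2) to follow these targets.

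*Blocks.* A block with target $\tau$ applies this target, with zero error, up to and including the first step with $\alpha_k=\tau$. By (4) it is finite. Also by (4), its nonfinal stepsizes, read backwards, are at most $\tau/(b\rho^j)$ for $j=0,1,\dots$. Its stepsizes therefore sum to at most $M\tau$.

For $0\le i<n$, let $\mathcal C_i$ be the set of nonzero vectors with $0\le u^{(1)}\le\dots\le u^{(n)}$ whose first $i$ coordinates vanish. We use three operations. All their targets are at least $h/\lambda_1>1$.

1. $\mathsf S_i$ is a block with target $h/\lambda_i$, started in $\mathcal C_{i-1}$. The factors $1-\alpha_k\lambda_j$, $j\ge i$, are positive and increasing in $j$, so the state stays in $\mathcal C_{i-1}$. Moreover $\tau_k\|Ap_k\|\le h\|p_k\|$, so (10) holds.

2. $\mathsf K_i$ is $\mathsf S_i$ with an error in its last step. If $\hat u$ is the error-free outcome, the error is $2\eta\hat u^{(i)}\mathbf 1$. We call it a *kick* of amplitude $2\eta\hat u^{(i)}$. Its norm is $\frac\delta2h\hat u^{(i)}\le\frac\delta2\alpha_kp_k^{(i)}$, so (10) holds. This operation maps $\mathcal C_{i-1}$ into $\mathcal C_0$.

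3. $\mathsf W_i$, for $i<n$, starts in $\mathcal C_{i-1}$. It consists of $J=\lceil3h^{-1}\ln(1/h)\rceil$ copies of $\mathsf S_i$, followed by a block with target $1/\lambda_i$.

We check (10) for the final block of $\mathsf W_i$. Every step of $\mathsf W_i$ preserves any inequality $u^{(i)}\le t\,u^{(i+1)}$ with $t\geq0$, and initially this holds with $t=1$. The last step of each $\mathsf S_i$ improves $t$ by the factor $(1-h)/(1-h^3)\le e^{-h}$. Throughout the final block we thus have $u^{(i)}\le h^3u^{(i+1)}$, that is, $p^{(i)}\le hp^{(i+1)}$. Hence

$$\tau^2\|Ap\|^2\le(p^{(i)})^2+h^4\|p\|^2\le2h^2\|p\|^2\le\underline\gamma^2\|p\|^2.$$

The last step annihilates coordinate $i$, so $\mathsf W_i$ maps $\mathcal C_{i-1}$ into $\mathcal C_i$.

*The recursion.* Let $\mathsf P_0$ be empty and, reading from left to right, set

$$\mathsf P_i=\mathsf P_{i-1}\,\mathsf K_i\,\mathsf P_{i-1}\,\mathsf W_i,\qquad1\le i<n.$$

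By induction, $\mathsf P_i$ satisfies (10) and maps $\mathcal C_0$ into $\mathcal C_i$. The stepsizes in $\mathsf K_i$ and $\mathsf W_i$ sum to at most $M((J+1)h+1)/\lambda_i\le3M/(h\lambda_i)$. Since $h\le1/2$, induction shows that those in $\mathsf P_i$ sum to at most $6M/(h\lambda_i)$. Over one copy of $\mathsf P_{i-1}$ and one copy of $\mathsf K_i$ we therefore have

$$\prod_k(1-\alpha_k\lambda_i)\ge1-\lambda_i\sum_k\alpha_k\ge1-7Mh\ge\tfrac12.\tag{11}$$

During these operations, coordinate $i$ thus retains at least half of its initial value and half of every kick it receives.

We claim the following. If $\mathsf P_i$ starts at $u\in\mathcal C_0$ with $u\ge a\mathbf 1$, $a\ge0$, then $a$ plus the sum of its kick amplitudes is at least $a\omega_i$, where $\omega_i$ is defined by (6).

The claim is trivial for $i=0$. For the inductive step, $a$ and the kicks of the first $\mathsf P_{i-1}$ total at least $a\omega_{i-1}$. By (11), the kick in $\mathsf K_i$ has amplitude $a'\ge\eta a\omega_{i-1}$. The second $\mathsf P_{i-1}$ starts above $a'\mathbf 1$, so $a'$ and its kicks total at least $a'\omega_{i-1}$. Adding the two totals proves the claim.

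Next, $\eta\omega_{n-1}>4$. Otherwise, for $1\le i<n$,

$$\frac1{\omega_{i-1}}-\frac1{\omega_i}=\frac{\eta}{1+\eta\omega_{i-1}}\ge\frac\eta5.$$

Summing gives the contradiction $1>(n-1)\eta/5\ge h\delta\sqrt n/40\ge1$.

Start from $u_0=\mathbf e_n$ and repeat $\mathsf K_n\mathsf P_{n-1}$ forever. Each round ends in $\mathcal C_{n-1}$, hence at a positive multiple of $\mathbf e_n$. If a round starts at $a\mathbf e_n$, its first kick has amplitude at least $\eta a$. By the claim and (11), the round ends with

$$u^{(n)}\ge\tfrac12\eta a\,\omega_{n-1}\ge2a,$$

and $u^{(n)}\ge a/2$ throughout it. Thus $u_k^{(n)}\ge1/2$ for all $k$, and $u_k^{(n)}\to\infty$.

*Realizing the targets.* Put $\zeta=b\delta/10$, $\Lambda=1+\zeta^{-2}$ and

$$f(v,u)=\tfrac12\Lambda v^2+\tfrac12\langle u,Au\rangle.$$

Let $x_k=(v_k,u_k)$, where $v_k\ge0$ is defined by

$$(\Lambda v_k)^2=\frac{\gamma_k^2\|p_k\|^2-\tau_k^2\|Ap_k\|^2}{\tau_k^2\Lambda^2-\gamma_k^2}.\tag{12}$$

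This definition is not circular, since $u_k$, $\tau_k$ and $\gamma_k$ are determined by earlier iterations. By (10) the right side lies in $[0,\zeta^2\|p_k\|^2]$. Rearranging (12) gives

$$L_k^2=\frac{\Lambda^4v_k^2+\|Ap_k\|^2}{\Lambda^2v_k^2+\|p_k\|^2}=\frac{\gamma_k^2}{\tau_k^2}.$$

So (2) returns exactly the stepsize in (9).

It remains to bound the error in the new coordinate. All targets and $\alpha_{-1}$ are at least one, so (4) gives $\alpha_k\ge b$. Since $\|A\|\le1$, we also have $\|p_{k+1}\|\le(1+2\alpha_k)\|p_k\|$. Therefore

$$|v_{k+1}-v_k+\alpha_k\Lambda v_k|\le\zeta(2+3\alpha_k)\|p_k\|\le\frac{5\zeta}b\alpha_k\|p_k\|=\frac\delta2\alpha_k\|p_k\|.$$

Together with (10) and $\|p_k\|\le\|g_k\|$, this proves (1).

*Eqs. (5a)–(5b).* The dimension is $n+1=\mathcal O(\delta^{-2})$, $L=\Lambda\ge1$, and $\kappa=\Lambda h^{-2n}=\exp(\mathcal O(\delta^{-2}))$. Divergence of $u_k^{(n)}$ gives (5a). Since $x^\star=0$ and $\|x_0\|^2\le2$,

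$$F_k\ge\lambda_n/8\ge L\|x_0\|^2/(16\kappa),$$

which gives (5b).

*Exact linesearch.* Use the same construction with $\rho_k=\infty$, $b=1$, $\rho=2$ and $\underline\gamma=1/2$. Replace (12) by

$$(\Lambda v_k)^2=\frac{\|p_k\|^2-\tau_k\langle p_k,Ap_k\rangle}{\tau_k\Lambda-1}\in[0,\zeta^2\|p_k\|^2].$$

Then $\|g_k\|^2/\langle g_k,\nabla^2f\,g_k\rangle=\tau_k$, and all other estimates are unchanged. ∎

### B. Proof of Theorem 2

Whenever $\alpha_k<\underline\gamma/L$, the growth limit is active. By (4) and $b\ge c$, it follows that

$$\alpha_k\ge\underline\alpha:=c\underline\gamma/L\quad\text{for all }k.$$

A *window* consists of an interval $I=\{i,\dots,j-1\}$ and a point $z$ with $f(y_k)\ge f(z)$ for all $k\in I$. For a window, write

$$r=\|x_i-z\|,\quad S=\sum_{k\in I}s_k,\quad\Phi_k=f(x_k)-f(z),\quad G_k=f(y_k)-f(z).$$

The first lemma adapts the Lyapunov function of [5] to the predicted points.

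**Lemma 3.** Every window satisfies

$$\max_{i\le k\le j}\|x_k-z\|\le\frac{2(r+\delta S)}{\sqrt c},\qquad\sum_{k\in I}\alpha_k\Phi_k\le\frac{6(r+\delta S)^2}{c^3}.$$

*Proof.* We may assume $I\neq\emptyset$. Let $r_k=\|x_k-z\|$ and $R=\max_{i\le k\le j}r_k$. Convexity and $r_{k+1}^2\le\|y_k-z\|^2+2\langle\xi_k,x_{k+1}-z\rangle$ give

$$r_{k+1}^2\le r_k^2-2\alpha_k\Phi_k+s_k^2+2\delta Rs_k.\tag{13}$$

By (8a) and $2\gamma_k-1\le\gamma_k^2-c^2$,

$$-2\alpha_k\Phi_k+s_k^2\le-2\alpha_kG_k+(\gamma_k^2-c^2)s_k^2.$$

Put $\beta_k=\alpha_k/(1-\gamma_k^2)$, so that $\beta_k=\alpha_k+\gamma_k^2\beta_k$. The growth limit reads $\gamma_k^2\beta_k\le\beta_{k-1}$. For $i<k<j$, Eq. (8b) with $w=y_{k-1}$ gives

$$\gamma_k^2s_k^2\le2\gamma_k^2\beta_k(G_{k-1}-G_k)+\frac{\delta^2}cs_{k-1}^2.$$

Since $G_{k-1}\ge0$, the function $V_k=r_k^2+2\beta_{k-1}G_{k-1}$ satisfies

$$V_{k+1}\le V_k-c^2s_k^2+\frac{\delta^2}cs_{k-1}^2+2\delta Rs_k.$$

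For the first step, (8b) with $w=z$ gives $s_i^2+2\beta_iG_i\le r^2/c$. With (13) and (8a), this yields

$$V_{i+1}\le2r^2/c-c^2s_i^2+2\delta Rs_i.$$

Sum these inequalities and use $\delta^2\le c^3/2$. For $i<l\le j$ we obtain

$$V_l+\frac{c^2}2\sum_{k=i}^{l-1}s_k^2\le Q:=\frac{2r^2}c+2\delta RS.$$

In particular $R^2\le Q$. Then $2\delta RS\le Q/2+2\delta^2S^2$, so $Q\le4(r+\delta S)^2/c$. Finally, summing (13) gives $2\sum_{k\in I}\alpha_k\Phi_k\le Q+2Q/c^2\le3Q/c^2$. ∎

The main step is to control $S$. The idea is that any excursion above the lowest predicted value reached so far is itself a window.

**Lemma 4.** Let $\theta=\sqrt c/9$. If a window satisfies

$$\min\Big\{\sum_{k\in I}\alpha_k,\ \frac1\mu\Big\}\le e^\ell\underline\alpha,\tag{14}$$

then $\delta S\le\theta r$.

*Proof.* We use induction on $|I|$, the empty case being trivial. Condition (14) passes to subintervals.

*Excursions.* Call $m\in I$ a *record* if $G_m<G_k$ for all $i\le k<m$. In particular, $i$ is a record. Let $m^+$ be the next record after $m$, or $j$ if there is none.

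The indices strictly between $m$ and $m^+$ form a shorter window with reference point $y_m$ and initial distance at most $\delta s_m$. By induction, their step lengths sum to at most $\theta s_m$. Since $\delta\le\theta\le1$,

$$\|x_{m^+}-y_m\|\le\delta s_m+(1+\delta)\theta s_m\le3\theta s_m.\tag{15}$$

It also follows that the records account for at least half of $S$.

Call a record $m^+$ *short* if $s_{m^+}\le s_m/2$. Call all other records, including $i$, *long*. Short records account for at most half of the total length of the records. Hence

$$S\le4\sum_{k\text{ long}}s_k.\tag{16}$$

For a long record $k=m^+$, Eq. (15) gives $\|x_k-y_m\|^2\le36\theta^2s_k^2\le cs_k^2/2$. Eq. (8b) with $w=y_m$ then yields

$$G_m-G_k\ge\tfrac c4\alpha_k\|g_k\|^2.\tag{17}$$

*Long records.* Enumerate the long records as $k_1<k_2<\cdots$, and put

$$a_t=\alpha_{k_t},\quad q_t=\|g_{k_t}\|,\quad T_t=\sum_{l\le t}a_l,\quad H_t=\sum_{l\ge t}a_lq_l^2.$$

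The record values are nonnegative and decreasing, so (17) gives $G_{k_t}\ge cH_{t+1}/4$. With (8a), this gives $\Phi_{k_t}\ge cH_t/4$. By Lemma 3,

$$\Omega:=\sum_tT_ta_tq_t^2=\sum_ta_tH_t\le\frac{24(r+\delta S)^2}{c^4}.$$

Consider first the indices with $T_t\le e^\ell\underline\alpha$. Since $T_1\ge\underline\alpha$ and $a_t/T_t\le\ln(T_t/T_{t-1})$ for $t\ge2$, they satisfy $\sum a_t/T_t\le1+\ell$. By Cauchy–Schwarz, their total length $\sum a_tq_t$ is at most $\sqrt{(1+\ell)\Omega}$.

Suppose there are further indices, the first being $t_0$. Then (14) implies $1/\mu<T_{t_0}$, and we use the standard Łojasiewicz length argument (see [10]). Strong convexity gives $q_t^2\ge2\mu\Phi_{k_t}\ge c\mu H_t/2$. Therefore

$$a_tq_t=\frac{H_t-H_{t+1}}{q_t}\le\sqrt{\frac8{c\mu}}\Big(\sqrt{H_t}-\sqrt{H_{t+1}}\Big).$$

The sum over $t\ge t_0$ is at most $\sqrt{8T_{t_0}H_{t_0}/c}\le\sqrt{8\Omega/c}$.

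Combining both parts with (16) and $\ell\ge1$ gives

$$S\le12\sqrt{2\ell\Omega/c}\le84\,c^{-5/2}\sqrt\ell\,(r+\delta S).$$

Since $\delta\sqrt\ell=c^3/1600$, we get $\delta S\le\frac\theta2(r+\delta S)$, and hence $\delta S\le\theta r$. ∎

*Eq. (7a).* Take $z=x^\star$ and $r=\|x_0-x^\star\|$. Let $j\in\{0,\dots,k\}$ be the largest index with $\sum_{i=0}^{j-1}\alpha_i\le e^\ell\underline\alpha$. Lemma 4 gives $\delta\sum_{i=0}^{j-1}s_i\le r/9$.

If $j=k$, Lemma 3 gives $\sum_{i=0}^{k-1}\alpha_iF_i\le24r^2/c^3$, and the weights sum to at least $k\underline\alpha$.

If $j<k$, Lemma 3 gives $\|x_j-x^\star\|\le4r/\sqrt c$. Then (8b) with $w=x^\star$ gives $s_j\le4r/c$, so $\delta\sum_{i=0}^js_i\le r$. A second application of Lemma 3 yields $\sum_{i=0}^j\alpha_iF_i\le24r^2/c^3$, and now the weights sum to more than $e^\ell\underline\alpha$. Both cases give (7a).

*Eq. (7b).* The assumption on $\kappa$ says that $1/\mu\le e^\ell\underline\alpha$, so every window satisfies (14). Lemmas 3 and 4 give, for every $i$,

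$$U_i:=\sum_{k\ge i}\alpha_kF_k\le\frac{24}{c^3}\|x_i-x^\star\|^2\le\frac{48}{c^3\mu}F_i.$$

Hence $U_{i+1}=U_i-\alpha_iF_i\le(1-\frac1{2B\kappa})U_i$. The result follows from $F_k\le U_k/\underline\alpha$. ∎

### C. Proof of Theorem 3

*Item (i).* Since $\rho_k\ge1$, we have $\alpha_k\ge a:=\min\{\alpha_{-1},\gamma/L\}$. Put $G_k=f(y_k)-f(x^\star)$. By (8a) and strong convexity, $2\alpha_kG_k\le s_k^2/(\mu a)$.

Let $U_k=2\alpha_kG_k+(1-\gamma^2)s_k^2$. Eq. (8b) with $w=y_{k-1}$, together with the growth limit, gives

$$U_k\le U_{k-1}-\Big(1-\gamma^2-\delta^2-\frac{\rho_k-1}{\mu a}\Big)s_{k-1}^2.$$

The bracket has a positive limit, so $\sum_ks_k^2<\infty$. Thus $g_k\to0$ and $x_k\to x^\star$.

*Item (ii).* We construct cyclic data and interpolate them, following the approach of [15]. Let $N$ be large and even, take indices modulo $N$, and put $q=-\delta$. In $\mathbb R^N$, define

$$w_k=\mathbf e_k-\frac{\mathbf 1}N,\quad d_k=\sum_{i\ge0}q^iw_{k-i},\quad y_k=-\sum_{i=1}^kw_i,\quad x_k=y_k+d_k.$$

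Then $y_0=0$, $d_k+\delta d_{k-1}=w_k$, and $x_{k+1}=x_k-(1+\delta)d_k$. Put $z_k=-\delta d_{k-1}-\varepsilon w_k$, where $\varepsilon>0$ will be small and independent of $N$. We seek $\Delta>0$ and $t\in(0,1)$ such that the data

$$f(x_k)=\Delta,\quad\nabla f(x_k)=d_k,\qquad f(y_k)=0,\quad\nabla f(y_k)=tz_k$$

satisfy all convexity inequalities strictly. By cyclic symmetry, it suffices to check the tangent planes at $x_0$ and $y_0$.

For $0\le j\le N$, let $Y_j=\langle d_0,y_j\rangle$ and $X_j=\langle d_0,x_0-x_j\rangle$. Summing geometric series gives

$$(1+\delta)Y_j=\frac jN-\frac{q^{N-j}-q^N}{1-q^N},\qquad\langle d_0,d_j\rangle=\frac{q^j+q^{N-j}}{1-\delta^2}+o(1),\tag{18}$$

and hence

$$(1-\delta^2)X_j=1-q^j-\delta q^{N-j}-(1-\delta)\frac jN+o(1).\tag{19}$$

The errors are uniform in $j$ as $N\to\infty$. We draw two consequences for large $N$.

First, $Y_j\ge0$, because $q^{N-j}\le\delta^{N-j}$ and $j\mapsto\delta^{N-j}$ is convex. Moreover $Y_j$ is largest at $j=N-1$. Indeed $(1+\delta)Y_{N-1}\to1+\delta$, while all other values of $(1+\delta)Y_j$ are at most $1+\delta^3+o(1)$.

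Second, the right side of (19) tends to $1+\delta$ for $j=1$. Up to $o(1)$, it lies in

- $[1-\delta^2,\,1+\delta^3]$ for $2\le j\le\sqrt N$;
- $[\delta,\,1]$ for $\sqrt N<j<N-\sqrt N$;
- $[\delta-\delta^3,\,\delta+\delta^2]$ for $N-\sqrt N\le j<N$.

So there is $\nu>0$, independent of $N$, with $\nu\le X_j\le X_1-\nu$ for $2\le j<N$. Also $X_0=X_N=0$.

We now check the four families of inequalities. Let

$$\Delta_0=-\delta\langle d_0,d_{-1}\rangle=\frac{\delta^2}{1-\delta^2}+o(1)>0.$$

(a) For $j\not\equiv0$, we have $\langle d_0,x_0-x_j\rangle=X_j>0$.

(b) For all $j$, we have $\langle d_0,x_0-y_j\rangle\ge\langle d_0,x_0-y_{-1}\rangle=\Delta_0$.

(c) For $1\le j<N$,

$$\langle z_0,x_j-x_0\rangle=\delta(X_{j+1}-X_1)-\varepsilon\langle w_0,x_j-x_0\rangle.$$

The first term is at most $-\delta\nu$. Each $\langle w_0,x_j\rangle$ is a coordinate of $x_j$ and has modulus at most $1+1/(1-\delta)$. For small $\varepsilon$ independent of $N$, it follows that, for all $j$,

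$$\langle z_0,x_j\rangle\le\langle z_0,x_0\rangle=\Delta_0-\varepsilon\langle w_0,d_0\rangle<\Delta_0,$$

since $\langle w_0,d_0\rangle\to1$.

(d) For $1\le j<N$,

$$-\langle z_0,y_j\rangle=\delta(Y_{j+1}-Y_1)+\varepsilon j/N>0.$$

For $j\le N/2$ this holds because $(1+\delta)(Y_{j+1}-Y_1)=j/N+\mathcal O(\delta^{N/2})$. For $j>N/2$ the expression is at least $\varepsilon/2-\delta Y_1$, and $Y_1\to0$.

Choose $\Delta$ strictly between $\max\{0,\langle z_0,x_0\rangle\}$ and $\Delta_0$. By (a)–(d), all convexity inequalities are strict for every $t\in(0,1]$.

Finally, $z_0-d_0=-(1+\varepsilon)w_0$, so (18) gives

$$\frac{\|z_0-d_0\|}{\|d_0\|}\to(1+\varepsilon)\sqrt{1-\delta^2}.$$

Since $\gamma^2+\delta^2>1$, we can fix $\varepsilon$ so that this limit is below $\gamma$, and then fix $N$ large. The ratio $\|tz_0-d_0\|/\|d_0\|$ equals one at $t=0$, so it equals $\gamma$ for some $t\in(0,1)$. For this $t$, Lemma 1 provides a smooth strongly convex interpolant. Along the cycle $L_k=\gamma$, so $\alpha_k=1$ solves (2) whenever $\rho_k\ge1$. ∎
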